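# The High-Accuracy $q$-th-Powered $\ell_p$-Norm Weber Location Problem with $p<2$ Requires $\Omega(d\log(1/\varepsilon))$ Weighted Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiszfeld-type algorithms for the $q$-th-powered $\ell_p$-norm Weber location problem in $\mathbb R^d$ read the data through $O(d)$ weighted sums per step. A recent de-singularity subgradient method for $1\le q\le p<2$ converges linearly in experiments. We show that no method with this kind of access can improve on a linear rate in the worst case. For $d\ge2$ and $\varepsilon\le d^{-K(p)}$, reaching relative error $\varepsilon$ requires $\Omega(d\log(1/\varepsilon))$ weighted sums. This holds even if the summands are arbitrary, the sums are exact, and the algorithm is adaptive and randomized. The hard instances have real weights and at most $\varepsilon^{-1/2}$ points. A deterministic algorithm attains the bound when $q>1$ or $p=q=1$. In contrast, for $p=2$, $1<q<2$ and $\varepsilon\le1/d$, a randomized algorithm needs only $O(d\log(1/\varepsilon)/\log d)$ sums. Thus for $q>1$, at high accuracy and in high dimension, the case with a continuum singular set is strictly harder than the Euclidean case.

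## 1 Introduction

Given points $x_1,\dots,x_m\in\mathbb R^d$ and real weights $\xi_i>0$, the $q$-th-powered $\ell_p$-norm Weber location problem ($q$P$p$NWLP) asks for

$$x_*\in\arg\min_{y\in\mathbb R^d}C(y),\qquad C(y):=\sum_{i=1}^m\xi_i\|y-x_i\|_p^q. \tag{1}$$

We write $C_*=C(x_*)$ and call $y$ an *$\varepsilon$-solution* if $C(y)\le(1+\varepsilon)C_*$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $p$ and $q$, but never on $d$, $m$, $\varepsilon$ or the data.

### 1.1 The Convergence Rate Problem

For $p<2$, the Weiszfeld update is undefined on the hyperplanes $y^{(t)}=x_i^{(t)}$. For $p=2$ and $q<2$, it is undefined only at the data points. Lai, Wu, Fang, Chen and Li (2025) design an algorithm, $q$P$p$NWAWS, for the whole range $1\le q\le p<2$. They measure a linear convergence rate, and they argue that the continuum singular set makes this range harder than $p=2$.

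Their work suggests two questions. Can a better treatment of the singular set give a faster than linear rate? Is $p<2$ harder for every algorithm, or only for the known ones? We study both in the following model.

**Definition 1 (Weighted Sum).** A *weighted sum* is a number $\sum_i\xi_i\varphi(x_i)$, where $\varphi:\mathbb R^d\to\mathbb R$ is any function. An algorithm requests weighted sums one at a time and receives their exact values. Each request, and the final output, is a measurable function of the earlier answers and a random seed. Only the number of requests is charged.

A cost value is one weighted sum, and so is an entry of a gradient, a de-singularity subgradient or a Hessian. The update, the singularity test and the optimality test of $q$P$p$NWAWS take $O(d)$ sums, and each line search trial takes one more. Smoothing, reweighting, momentum and Newton methods also fit the model.

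### 1.2 Exact Sums and the Continuum Singular Set

Singular hyperplanes can accumulate near the minimum at many scales, independently in each coordinate. This suggests that (1) contains about $d$ separate bisection problems. Three obstacles stand in the way of a proof.

1. An exact sum has infinitely many digits, so counting bits gives no bound.
2. One sum can mix all coordinates and all scales, so a bound for one coordinate does not automatically multiply by $d$.
3. Any noise used to hide the minimum must keep the weights positive and must leave the minimum almost in place.

**We obtain the following results.**

1. We prove that locating hidden paths in $n$ binary trees of large depth $L$ requires $\Omega(nL)$ adaptive exact linear measurements (Theorem 3).
2. For $1\le q\le p<2$, $d\ge2$ and $\varepsilon\le d^{-K(p)}$, we construct instances on which $N$ sums yield an $\varepsilon$-solution with probability at most $2^{O(N)}\varepsilon^{\Omega(d)}$ (Theorem 5).
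3. We show that $O(d\log(1/\varepsilon))$ sums suffice when $1<q\le p\le2$ or $p=q=1$ (Theorem 7). We do not prove a matching upper bound for $q=1<p$.
4. For $p=2$, $1<q<2$ and $\varepsilon\le1/d$, we save a further factor $\log d$ by randomization (Theorem 8). By Theorem 5, this saving is impossible for $p<2$ at high accuracy.

## 2 Related Works

### 2.1 Weiszfeld-Type Algorithms

Katz (1974) determines the local rates of the Euclidean Weiszfeld iteration. Brimberg and Love (1992, 1993) study its local and global convergence for $\ell_p$ distances. They find that the local rate at a singular minimum ranges from sublinear to quadratic. Morris (1981) treats smoothed powers of $\ell_p$ distances. For $p=2$ and $q=1$, Beck and Sabach (2015) prove non-asymptotic sublinear rates, and Cohen et al. (2016) give a nearly linear time algorithm. Lai et al. (2024, 2025) introduce the de-singularity subgradient for $p=2$ and then for $p<2$.

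**These results concern particular algorithms.** We know of no earlier lower bound for (1) that covers arbitrary weighted sums.

### 2.2 Lower Bounds for Exact Information

The closest earlier lower bound is that of Sikorski (1982). He proves that bisection is optimal among deterministic algorithms that seek a zero of one smooth sign-changing function from adaptive linear functionals. His functions need not be monotone. Randomizing the function can also make the problem easy: on smooth random functions, the average cost is of order $\log\log(1/\varepsilon)$ (Novak, Ritter and Woźniakowski 1995).

The bounds of Nemirovski and Yudin (1983), and the recent exact-value bounds of Zhang et al. (2026), concern general convex functions and local oracles. Krieg, Novak and Ullrich (2026) allow randomized adaptive linear measurements, but they approximate linear operators. **None of these bounds applies to the minimum of a Weber cost under arbitrary linear measurements of its weights.**

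## 3 Weighted-Sum Complexity of $q$P$p$NWLP

The argument has four steps.

1. Define a search problem on binary trees and bound its complexity.
2. Encode one tree by positive weights on a line.
3. Combine $d-1$ such lines into one instance of (1).
4. Compare the resulting bound with algorithms for $p<2$ and $p=2$.

### 3.1 The Hidden Path Problem

Take $n$ complete binary trees of depth $L$, and let $\mathcal T$ be the set of their non-root nodes. Let $|u|$ be the depth of $u$. Put $s_u=-1$ for a left child and $s_u=+1$ for a right child.

**Definition 2 (Hidden Path Problem).** Fix $0<\zeta\le1/2$. Choose one root-to-leaf path in each tree, uniformly and independently. Let $V\subset\mathcal T$ consist of the $nL$ non-root nodes of these paths. Define

$$X=\mu^V+\Lambda_VZ\in\mathbb R^{\mathcal T},$$

where

- $\mu^V$ equals $-s_u$ at each $u\in V$ and at the sibling of $u$, and is zero elsewhere;
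- $\Lambda_V$ is diagonal, with entries $\zeta$ on $V$ and $1$ off $V$;
- $Z$ is uniform on $[-1/2,1/2]^{\mathcal T}$ and independent of $V$.

The task is to find $V$ from adaptive exact measurements $\langle\theta,X\rangle$.

The noise is bounded, and it almost vanishes on the paths. This is what the third obstacle demands. The next bound does not depend on $\zeta$, which allows us to take $\zeta$ exponentially small in $L$.

**Theorem 3 (Direct Product Bound).** *An algorithm making at most $N$ measurements finds $V$ with probability at most $10^{45N}\,2^{\,n-nL/4}$.*

The proof is in Supplementary B.1. It discloses the paths in half of the trees. The noise in that half serves as a reference against which the measurements on every other tree are compared. Whenever the measurements concentrate below a node, we guess that the path turns toward the more heavily measured child. All but $O(N)$ of these guesses are right, so the answers can be described with few bits about $V$.

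The choice of the disclosed half uses the leverage-score argument for uniform sampling of Cohen et al. (2015). The guessing rule resembles heavy-path decomposition (Sleator and Tarjan 1983), and the final count follows universal coding (Shtarkov 1987).

### 3.2 Encoding a Path by Positive Weights

Fix $1\le p<2$ and one tree. Let $J(y)=\operatorname{sgn}(y)|y|^{p-1}$ and

$$\kappa=10^{-3},\qquad\rho=\kappa^{2/(2-p)},\qquad A_j=(\kappa\rho^{p-1})^j,\qquad\zeta=A_L\rho^L/8. \tag{2}$$

Place the root at $0$. Place the children $v_\pm$ of a node $v$ at $z_{v_\pm}=z_v\pm\rho^{|v|}$. We identify each leaf with its position.

**Lemma 4.** *There are affine functions $b(X)$ and $w_v(X)$, one for each non-leaf node $v$, with the following property. For every $V$ and every possible value of $X$, we have $|b|\le10$ and $1/4\le w_v\le2$, and the function*

$$F(y)=b+\sum_v\kappa^{|v|}w_vJ(y-z_v)$$

*satisfies $|F(z_*)|\le\zeta$ at the leaf $z_*$ of $V$. Moreover, $F\ge A_L$ at every leaf to the right of $z_*$, and $F\le-A_L$ at every leaf to its left.*

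The proof is in Supplementary B.2. This is where the singularity enters. Because $p<2$, a light data point close to $y$ changes $F$ faster than all the heavier points farther away. Every scale can therefore be prescribed separately.

### 3.3 Lower Bound Theorem

**Theorem 5 (Lower Bound).** *For each $1\le p<2$ there are $c,K>0$ with the following property. Let $1\le q\le p$, $d\ge2$ and $0<\varepsilon\le d^{-K}$. There are $m\le\varepsilon^{-1/2}$ distinct non-collinear points in $\mathbb R^d$ and a distribution of positive weights on them such that every algorithm using at most $N$ weighted sums satisfies*

$$\Pr[\text{the output is an }\varepsilon\text{-solution}]\le10^{45N}\varepsilon^{cd}.$$

*This holds even if the algorithm knows the points and the distribution. In particular, success probability $2/3$ requires $N=\Omega(d\log(1/\varepsilon))$.*

The proof is in Supplementary B.3. Substituting $N=Bdk$ gives the consequence for convergence rates.

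**Corollary 6.** *Let $p,q,d$ be as in Theorem 5, and let $B,k\ge1$. Suppose a method uses at most $Bd$ weighted sums per iteration. Then there is an instance on which, with probability at least $9/10$, its relative error after $k$ iterations exceeds*

$$\min\{d^{-K},\,10^{-46Bk/c}\}.$$

The instance depends on $k$. The corollary thus excludes a superlinear guarantee that is uniform over instances. It does not exclude eventual superlinear convergence on one fixed data set.

### 3.4 Matching Upper Bound and the Euclidean Case

**Theorem 7 (Upper Bound).** *Let $1<q\le p\le2$ or $p=q=1$, and let $0<\varepsilon\le1/2$. A deterministic algorithm finds an $\varepsilon$-solution with $O(d\log(1/\varepsilon))$ weighted sums.*

The algorithm is in Supplementary A and the proof is in Supplementary B.4. It reweights with a shrinking smoothing radius, an idea that goes back to Morris (1981) for fixed smoothing and to Daubechies et al. (2010) for decreasing smoothing.

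**Theorem 8 (Euclidean Case).** *Let $p=2$, $1<q<2$, $d\ge2$ and $0<\varepsilon\le1/d$. A randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ using $O(d\log(1/\varepsilon)/\log d)$ weighted sums.*

The proof is in Supplementary B.5. It combines variance reduction (Johnson and Zhang 2013), sampling by random priorities (Duffield, Lund and Thorup 2007) and adaptive sparse recovery (Indyk, Price and Woodruff 2011). Neither algorithm needs to know the data points.

Fix $1<q\le p<2$ and let $\varepsilon\le d^{-\max\{K,1\}}$. By Theorems 5 and 7, both the deterministic and the randomized complexity are $\Theta(d\log(1/\varepsilon))$. By Theorem 8, replacing $p$ by $2$ lowers the randomized complexity by a factor $\Omega(\log d)$.

## 4 Conclusions and Future Works

For $1\le q\le p<2$, $d\ge 2$ and high accuracy, each further digit costs $\Omega(d)$ weighted sums in the worst case. This is the order of the cost of one Weiszfeld step. The bound is attained for $q>1$ and for $p=q=1$. For $q>1$ it also separates $p<2$ from $p=2$.

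The lower bound counts sums and does not bound arithmetic time. We have not optimized its constants. The questions left open here are the upper bound for $q=1<p$, the complexity when $\varepsilon>d^{-K}$, and the optimality of Theorem 8.

# Supplementary Material

## A Solving Algorithm

Let $1<q\le p\le2$. One sum gives the total weight, so we normalize $\sum_i\xi_i=1$. For a point $y$, put

$$r_i=\|y-x_i\|_p,\qquad\psi_y(R)=R^2\sum_i\xi_i(r_i+R)^{q-2}.$$

Choose $\gamma>0$ so small that $\beta:=((q-1)\gamma/8)^{1/q}$ satisfies $10\gamma\le\beta<1$. This is possible because $q>1$.

**Algorithm 1.** Start from $y=y_0:=\sum_i\xi_ix_i$, $g=C(y_0)$ and $R=g^{1/q}$. While $g>\varepsilon C(y_0)/4$, repeat the following steps. Then return $y$.

1. Double or halve $R$ until $\gamma g/4\le\psi_y(R)\le\gamma g$.
2. For each coordinate $t$, let
$$M_t(z)=\frac qp\sum_i\xi_i(r_i+R)^{q-p}|z-x_i^{(t)}|^p.$$
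If $M_t'(y^{(t)})=0$, set $y_+^{(t)}=y^{(t)}$. Otherwise let $h_t=\gamma g/(d\,|M_t'(y^{(t)})|)$. Evaluate $M_t'$ downhill from $y^{(t)}$ at distances $h_t,2h_t,4h_t,\dots$ until the minimum is bracketed. Bisect the bracket to length at most $h_t$, and let $y_+^{(t)}$ be its end nearer to $y^{(t)}$.
3. Set $y\leftarrow y_+$ and $g\leftarrow(1-\beta/2)g$.

## B Proofs

### B.1 Proof of Theorem 3

We need two lemmas. The first uses the theorem of Ball (1989) that a central section of codimension $N$ of a unit cube has volume at most $2^{N/2}$. Densities of linear images are always taken to be the integrals over fibers.

**Lemma 9.** *If $Q$ has $N$ orthonormal rows, the density $f$ of $QZ$ satisfies $f(b)\le4^{N+1}2^{N/2}e^{-\|b\|_2^2}$.*

*Proof.* The function $f$ is even, and it is log-concave by the Brunn–Minkowski inequality. Hence $f\le f(0)\le2^{N/2}$, and

$$f((b+y)/2)\ge\sqrt{f(b)f(y)}\ge\sqrt{f(b)/f(0)}\;f(y).$$

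Integrate over $\{y:\langle y,b\rangle\ge0\}$ and apply Hoeffding's inequality:

$$\tfrac12\sqrt{f(b)/f(0)}\le2^N\Pr\big[\langle QZ,b\rangle\ge\|b\|_2^2/2\big]\le2^Ne^{-\|b\|_2^2/2}.\qquad\square$$

**Lemma 10.** *For $\Sigma\succ0$, the density of $\mathcal N(\mu+\tau w,\Sigma)$ is everywhere at most $(1+w^\top\Sigma^{-1}w)^{1/2}e^{\tau^2/2}$ times that of $\mathcal N(\mu,\Sigma+ww^\top)$.*

*Proof.* The ratio of the determinants is $1+w^\top\Sigma^{-1}w$. For the exponents, take $x=\tau$ in

$$y^\top(\Sigma+ww^\top)^{-1}y=\min_{x\in\mathbb R}\{(y-xw)^\top\Sigma^{-1}(y-xw)+x^2\}.\qquad\square$$

*Proof of Theorem 3.* The claim is trivial unless $1\le N\le|\mathcal T|$. Fix the random seed. By Gram–Schmidt orthogonalization and padding, we may assume that the algorithm makes exactly $N$ orthonormal measurements $\theta_1,\dots,\theta_N$.

Let $a\in\mathbb R^N$ be the vector of answers. Let $\Theta_k$ have rows $\theta_1,\dots,\theta_k$, and let $U_k$ be their span. Both depend only on $a_1,\dots,a_{k-1}$. Repeated use of Fubini's theorem shows that, given $V$, the answers have a density $f_V$. Its value at $a$ is the density of $\Theta_NX$ at $a$, with the matrix $\Theta_N=\Theta_N(a)$ held fixed (see Krieg, Novak and Ullrich 2026, Eq. (3.8)). The success probability is therefore at most

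$$2^{-nL}\int_{\mathbb R^N}\max_Vf_V(a)\,da. \tag{3}$$

In Steps 1–4 we fix $V$ and $a$ and bound $f_V(a)$.

**Step 1: Gaussian comparison.** For $W\subset\mathcal T$, let $G_W$ have independent coordinates, with law $\mathcal N(-s_u,100\zeta^2)$ for $u\in W$ and $\mathcal N(0,100)$ otherwise. Let $g_W^k$ be the density of $\Theta_kG_W$ at $(a_1,\dots,a_k)$, and put $g_W^0=1$.

Let $\nu$ be the restriction of $\mu^V$ to the siblings of the nodes of $V$. Then $\|\nu\|_2^2=nL$ and $X=\mathbb EG_V+\Lambda_V(Z+\nu)$. Factor $\Theta_N\Lambda_V=PQ$, where $P$ is invertible and $Q$ has orthonormal rows. Put $b=P^{-1}(a-\Theta_N\mathbb EG_V)$. With $f$ as in Lemma 9,

$$\frac{f_V(a)}{g_V^N}=(200\pi)^{N/2}e^{\|b\|_2^2/200}f(b-Q\nu).$$

We have $\|b-Q\nu\|_2^2\ge\|b-Q\nu\|_2^2/100\ge\|b\|_2^2/200-nL/100$. Since $16\sqrt{400\pi}<10^3$, Lemma 9 gives

$$f_V(a)\le10^{3N}e^{0.01nL}g_V^N. \tag{4}$$

**Step 2: Choice of the disclosed trees.** For a set $I$ of trees, put $\omega_u^I=1$ if $u\notin V$ lies in a tree of $I$, and $\omega_u^I=\zeta^2$ otherwise. Consider the orthogonal projection onto $\operatorname{diag}(\sqrt{\omega^I})\,U_N$. For $B\subset\mathcal T$, let $\ell^I(B)$ be the sum of its diagonal entries over $B$. Then $\ell^I(\mathcal T)=N$, and the Cauchy–Schwarz inequality gives

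$$\sum_{u\in B}\omega_u^I\theta_u^2\le\ell^I(B)\sum_{u\in\mathcal T}\omega_u^I\theta_u^2\qquad(\theta\in U_N). \tag{5}$$

Let $\mathcal T_t$ be the part of $\mathcal T$ in tree $t$. For a uniformly random set $S$ of $\lfloor n/2\rfloor$ trees, symmetry gives

$$\mathbb E\sum_{t\notin S}\ell^{S\cup\{t\}}(\mathcal T_t)\le\frac{\lceil n/2\rceil}{\lfloor n/2\rfloor+1}\,N\le N. \tag{6}$$

Fix an $S$ for which this sum is at most $N$. Let $W_0$ be the part of $V$ in the trees of $S$.

**Step 3: The guessing rule.** In each tree $t\notin S$ we move a pointer $v$ down the true path, starting at the root. Let $\mathcal D(v)$ be the set of proper descendants of $v$. Let $\mathcal O(v)$ consist of

- the nodes outside $W_0$ in the trees of $S$, and
- the nodes of $\mathcal T_t$ that are neither on the path to $v$ nor in $\mathcal D(v)$.

The set $\mathcal O(v)$ is disjoint from $V$ and is determined by $S$, $W_0$ and $v$. Write $\theta^2(B)=\sum_{u\in B}\theta_u^2$. Call $\theta\in U_k$ a *witness at $v$* if

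$$20\,\theta^2(\mathcal D(v))>\theta^2(\mathcal O(v))+\zeta^2\theta^2(\mathcal T\setminus\mathcal O(v)). \tag{7}$$

A leaf has no witness.

At stage $k=1,\dots,N$, repeat the following in each tree while $U_k$ contains a witness at the pointer. Guess "left" if, for some witness, the left child and its descendants carry at least half of $\theta^2(\mathcal D(v))$. Otherwise guess "right". Then move the pointer to the true child. Let $W_k$ consist of $W_0$ and all non-root nodes reached by the end of stage $k$.

*At most $42N$ guesses are wrong.* Consider a wrong guess at $v$ in tree $t$, and let $B$ consist of the guessed child and its descendants. Then $B\cap V=\emptyset$, and some witness has $\theta^2(B)\ge\theta^2(\mathcal D(v))/2$. For $I=S\cup\{t\}$, every node with $\omega_u^I=1$ lies in $\mathcal O(v)\cup\mathcal D(v)$. By (7),

$$\sum_u\omega_u^I\theta_u^2\le21\,\theta^2(\mathcal D(v))\le42\,\theta^2(B).$$

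Since $\omega^I=1$ on $B$, (5) gives $\ell^I(B)\ge1/42$. The sets $B$ of different wrong guesses are disjoint, so the choice of $S$ proves the claim.

**Step 4: A reference density.** Let $E$ be the set of pairs (tree, depth) at which a guess is wrong. Call $\alpha=(S,W_0,E)$ the *advice*.

Given any advice and any answer vector, we can run Step 3 without knowing $V$: follow each guess unless its position is in $E$. The resulting $W_k$ depends only on $\alpha$ and $a_1,\dots,a_{k-1}$. The dependence is measurable, because the tests are semialgebraic in $\Theta_k$. Hence

$$h_\alpha(a):=\prod_{k=1}^N\frac{g_{W_k}^k}{g_{W_k}^{k-1}}$$

is a product of conditional probability densities, and $\int h_\alpha=1$.

For our fixed $V$ and $a$, this run reproduces Step 3. With $W_{N+1}:=V$,

$$\frac{g_V^N}{h_\alpha(a)}=\prod_{k=1}^N\frac{g_{W_{k+1}}^k}{g_{W_k}^k}. \tag{8}$$

In the $k$-th factor, add the nodes of $W_{k+1}\setminus W_k$ one at a time. Suppose adding $u$ produces $W\subset V$. Apply Lemma 10 with

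$$\Sigma=\operatorname{Cov}(\Theta_kG_W),\qquad w=10\sqrt{1-\zeta^2}\,\Theta_ke_u,\qquad\tau^2=\frac1{100(1-\zeta^2)}\le\frac1{50}.$$

The node $u$ lies in $\mathcal D(v)$, where $v$ is the pointer of its tree at the end of stage $k$. Thus (7) fails for every $\theta\in U_k$. Also, $\operatorname{Var}\langle\theta,G_W\rangle$ is at least $100$ times the right side of (7). Therefore

$$w^\top\Sigma^{-1}w=\max_{0\ne\theta\in U_k}\frac{100(1-\zeta^2)\theta_u^2}{\operatorname{Var}\langle\theta,G_W\rangle}\le\frac1{20}.$$

Each added node contributes a factor of at most $e^{1/40+1/100}$ to (8), and at most $nL$ nodes are added. Together with (4), this gives

$$f_V(a)\le10^{3N}e^{0.045nL}h_\alpha(a). \tag{9}$$

**Step 5: Counting.** There are at most $2^n2^{nL/2}$ pairs $(S,W_0)$. The number of sets $E$ is at most

$$\sum_{i\le42N}\binom{nL}i\le10^{42N}(1.1)^{nL}.$$

In (9), replace $h_\alpha$ by its sum over all these advices, and insert the result into (3). The theorem follows because $1.1\,e^{0.045}<2^{1/4}$. $\square$

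### B.2 Proof of Lemma 4

Note that $\rho\le\kappa^2$ and $A_{j+1}\le\kappa A_j$. Every descendant of a node $u$ lies within $2\rho^{|u|}$ of $z_u$, and all nodes lie in $[-3/2,3/2]$.

For a non-leaf node $v$ of depth $j$, let $y_\pm$ be the leftmost leaf at or below $v_\pm$. For a function $\Phi$ on the leaves, put

$$(H\Phi)_v=\frac{\Phi(y_+)-\Phi(y_-)}{2A_j}.$$

Induction down the tree shows that $H\Phi=0$ only if $\Phi$ is constant.

Let $F_w(y)=\sum_u\kappa^{|u|}w_uJ(y-z_u)$. We claim that

$$\|HF_w-w\|_\infty\le15\kappa\|w\|_\infty. \tag{10}$$

To prove this, we bound the coefficient of $w_u$ in $(HF_w)_v$ in three cases.

*Case (a): $u=v$.* Since $\pm(y_\pm-z_v)/\rho^j\in[1-2\rho,1+2\rho]$, the coefficient is within $2\rho$ of $1$.

*Case (b): $u$ is a descendant of $v$ of depth $j+i$, with $i\ge1$.* Here $|y_\pm-z_u|\le3\rho^j$, so the coefficient has absolute value at most $3\kappa^i$. There are at most $2^i$ such nodes. The total over $i$ is at most $7\kappa$.

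*Case (c): the last common ancestor of $u$ and $v$ has depth $i<j$.* The interval $[y_-,y_+]$ has length at most $3\rho^j$, and its distance from $z_u$ is at least $\rho^i/2$. On it, $|J'(y-z_u)|\le2\rho^{i(p-2)}$. The numbers $\kappa^{|u|}$ of these nodes sum to at most $2\kappa^i$. Their coefficients therefore have total absolute value at most

$$\frac{2\kappa^i\cdot2\rho^{i(p-2)}\cdot3\rho^j}{2A_j}=6\Big(\frac{\rho^{2-p}}\kappa\Big)^{j-i}=6\kappa^{j-i}.$$

The total over $i<j$ is at most $7\kappa$. This proves (10), so the linear map $w\mapsto HF_w$ is invertible.

Now define the target values

$$\Phi(z)=\sum_{u\in\mathcal T\text{ on the path to }z}A_{|u|-1}(s_u+X_u).$$

We always have $|s_u+X_u|\le5/2$. Siblings have equal entries in $\mu^V$, so $|X_{v_+}-X_{v_-}|\le1$. The number $(H\Phi)_v$ is within $3\kappa$ of $1+(X_{v_+}-X_{v_-})/2\in[1/2,3/2]$.

Let $w$ solve $HF_w=H\Phi$. By (10), $\|w-H\Phi\|_\infty\le0.03$, so $w_v\in[1/4,2]$. The difference $\Phi-F_w$ is a constant $b$ on the leaves. There $|\Phi|\le3$ and $|F_w|\le6/(1-2\kappa)\le7$, so $|b|\le10$. Both $w$ and $b$ are affine in $X$, and $F=\Phi$ on the leaves.

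For $u\in V$ we have $|s_u+X_u|\le\zeta/2$, which gives $|\Phi(z_*)|\le\zeta$. For another leaf $z$, let $u$ be the first node of its path outside $V$, and let $|u|=j+1$. Then $\mu_u^V=s_u$, so $s_u(s_u+X_u)\ge3/2$. Consequently

$$s_u\Phi(z)\ge\tfrac32A_j-3\kappa A_j-\zeta\ge A_L.$$

Finally, $s_u$ is the sign of $z-z_*$. $\square$

### B.3 Proof of Theorem 5

Let $n=d-1$. Use the parameters (2), with $L$ to be chosen below, and put

$$R_1=(120n/\zeta)^{1/(2-p)},\qquad Y=n(2R_1)^p,\qquad R_2=(Y/\sqrt\varepsilon)^{1/p}.$$

**The instance.** Draw $(V,X)$ as in Definition 2. Applying Lemma 4 to tree $t$ gives $w_{t,v}$, $b_t$ and $F_t$. For this tree, assign mass $\kappa^{|v|}w_{t,v}$ to each non-leaf site $z_v$. Let $\lambda_t\le3$ be the total of these masses. Assign the positive masses

$$\tfrac12\big(30-\lambda_t\pm b_tR_1^{1-p}\big)$$

to two further sites $\mp R_1$. Each tree now has total mass $30$.

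For each $t$, each site $z$ and each $\sigma,\sigma'\in\{\pm1\}$, create a data point whose

- $t$-th coordinate is $z$,
- other coordinates among the first $n$ are $\sigma R_1$, and
- last coordinate is $\sigma'R_2$.

Give it one quarter of the mass of $z$ in tree $t$. Merge coincident points by adding their weights. The points are fixed and non-collinear, and $m\le4n(2^L+1)$. The weights are affine in $X$, so each weighted sum is obtained from one linear measurement of $X$.

**Reduction to a separable cost.** Let $\bar x_i$ consist of the first $n$ coordinates of $x_i$. For $y\in\mathbb R^n$, put

$$\bar C(y)=\sum_i\xi_i\|y-\bar x_i\|_p^p=\sum_{t=1}^n\bar C_t(y^{(t)}).$$

Take an $\varepsilon$-solution. Setting its last coordinate to $0$ does not increase $C$, by symmetry and convexity. Neither does clipping its other coordinates to $[-R_1,R_1]$. Call the result $(y,0)$.

Let $\eta=q/p\in(1/2,1]$. For $e\ge0$ we have $1+\eta e-e^2/8\le(1+e)^\eta\le1+\eta e$. For $y'\in[-R_1,R_1]^n$, apply this with $e=\|y'-\bar x_i\|_p^p/R_2^p\le\sqrt\varepsilon$. The total weight is $30n$, so

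$$-\frac{30n\varepsilon}8\le\frac{C(y',0)}{R_2^q}-30n-\frac{\eta\sqrt\varepsilon}Y\bar C(y')\le0.$$

In particular $C_*\le60nR_2^q$. Compare $y$ with a minimizer of $\bar C$, which lies in the same cube:

$$\bar C(y)-\min\bar C\le\frac{17}8\cdot\frac{30nY\sqrt\varepsilon}\eta\le600n^2R_1^2\sqrt\varepsilon. \tag{11}$$

By (2), $\log(600n^2R_1^2/\zeta)\le K_1(L+\log d)$ for some $K_1=K_1(p)$. Choose

$$L=\Big\lfloor\frac{\log(1/\varepsilon)}{5K_1}\Big\rfloor.$$

For sufficiently large $K$, the condition $\varepsilon\le d^{-K}$ implies $L\ge27$ and $K_1\log d\le\frac15\log(1/\varepsilon)$. Then $600n^2R_1^2/\zeta<\varepsilon^{-1/2}$. It follows that $m\le\varepsilon^{-1/2}$ and that the right side of (11) is less than $\zeta$.

**Recovery of the paths.** In coordinate $t$, the data have masses $\kappa^{|v|}w_{t,v}$ at the sites $z_v$. They also have two masses at $-R_1$ and $R_1$, with sum at most $30n$ and difference $b_tR_1^{1-p}$. For $|z|\le2$ we have $|(R_1\pm z)^{p-1}-R_1^{p-1}|\le4R_1^{p-2}$. No leaf is a site, so $\bar C_t$ is differentiable at every leaf $z$, and

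$$|\bar C_t'(z)/p-F_t(z)|\le120nR_1^{p-2}=\zeta.$$

Let $z_*$ be the true leaf of tree $t$. Suppose two leaves satisfy $z_*<z'<z''<y^{(t)}$. Distinct leaves are at least $\rho^L$ apart. Convexity and Lemma 4 give

$$\begin{aligned}\bar C_t(y^{(t)})-\bar C_t(z_*)&\ge\bar C_t'(z_*)(z'-z_*)+\bar C_t'(z')(y^{(t)}-z')\\&\ge p\big(-6\zeta+(A_L-\zeta)\rho^L\big)\ge\zeta.\end{aligned}$$

This contradicts (11). The same argument applies on the left. Hence at most one leaf lies strictly between $z_*$ and $y^{(t)}$, which leaves at most five candidates for $z_*$.

Guessing among the candidates recovers $V$ from an $\varepsilon$-solution with probability at least $5^{-n}$. By Theorem 3 and $L\ge27$, the probability of an $\varepsilon$-solution is at most

$$10^{45N}10^n2^{-nL/4}\le10^{45N}2^{-nL/8}.$$

Since $n\ge d/2$ and $L\ge\log(1/\varepsilon)/(10K_1)$, the theorem follows. $\square$

### B.4 Proof of Theorem 7

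We use the notation of Supplementary A, and write $\Delta=C(y)-C_*$ and $D=\|y-x_*\|_p$. Jensen's inequality gives $\|y_0-x_*\|_p\le C_*^{1/q}$. Minkowski's inequality then gives $C(y_0)\le2^qC_*\le4C_*$.

First let $p=q=1$. The cost is a sum of $1$-Lipschitz functions $C_t$ of one variable. The same inequalities show that $C_t(y_0^{(t)})\le2\min C_t$, and that a minimizer of $C_t$ lies within $C_t(y_0^{(t)})$ of $y_0^{(t)}$. Bisection on the sign of a subgradient takes $O(\log(1/\varepsilon))$ sums per coordinate.

Now let $1<q\le p\le2$. The definition of $\psi$ gives, for $\lambda\ge1$,

$$\lambda^q\le\frac{\psi_y(\lambda R)}{\psi_y(R)}\le\lambda^2,\qquad\text{and}\qquad\frac{\psi_{y'}(R)}{\psi_y(R)}\le1+\lambda\ \text{ if }\|y-y'\|_p\le\lambda R. \tag{12}$$

**Lemma 11.** $\Delta\ge\frac{q-1}2\psi_y(D)$.

*Proof.* Let $h=y-x_*\ne0$, $u=x_*-x_i+sh$ and $r=\|u\|_p$. Below, $t$ ranges over the coordinates with $h_t\ne0$. For all but finitely many $s$,

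$$\frac{d^2}{ds^2}r^q=q(p-1)r^{q-p}\sum_t|u_t|^{p-2}h_t^2-q(p-q)r^{q-2p}\Big(\sum_tJ(u_t)h_t\Big)^2.$$

By the Cauchy–Schwarz inequality, this is at least $q(q-1)r^{q-p}\sum_t|u_t|^{p-2}h_t^2$. By Hölder's inequality, that is at least $q(q-1)r^{q-2}D^2$. For $s\in[0,1]$ we have $r\le r_i+D$. Integrate against $1-s$, sum with the weights $\xi_i$, and use $\nabla C(x_*)=0$. $\square$

**Contraction.** We show by induction that $\Delta\le g$ in Algorithm 1. By (12), Step 1 terminates, because a doubling or halving cannot jump over its target interval. If $D>R$ after Step 1, Lemma 11 and (12) give $(D/R)^q\le8/((q-1)\gamma)=\beta^{-q}$. In either case, $\beta D\le R$.

For $x\ge0$,

$$0\le1+\tfrac qp(x^p-1)-x^q\le\tfrac q2(x^2-1)-q(x-1)\le(x-1)^2.$$

Apply this with $x=\|z-x_i\|_p/(r_i+R)$, multiply by $\xi_i(r_i+R)^q$, and sum over $i$. We obtain a function $M(z)=\text{const}+\sum_tM_t(z^{(t)})$ such that

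$$M\ge C\ \text{ everywhere},\qquad M(z)\le C(z)+4\psi_y(R)\ \text{ if }\|z-y\|_p\le R.$$

Step 2 minimizes each $M_t$ within $|M_t'(y^{(t)})|\,h_t=\gamma g/d$. Taking $z=y+\beta(x_*-x_*+x_*-y)=y+\beta(x_*-y)$ gives

$$C(y_+)\le M(z)+\gamma g\le C_*+(1-\beta)g+5\gamma g\le C_*+(1-\beta/2)g.$$

The algorithm therefore returns an $\varepsilon$-solution after $O(\log(1/\varepsilon))$ rounds.

**Cost of Step 1.** Initially $g/2\le\psi_{y_0}(g^{1/q})\le g$, where the lower bound follows from Jensen's inequality. After any execution of Step 1, $\beta D\le R$ and (12) give $\psi_{x_*}(R)=\Theta(g)$. Consecutive radii thus differ by a bounded factor, and Step 1 takes $O(1)$ sums.

**Cost of Step 2.** For real $a\ne b$,

$$|b|^p-|a|^p-pJ(a)(b-a)\ge\frac{p(p-1)}2\cdot\frac{(b-a)^2}{(|a|+|b|)^{2-p}}\ge\frac{p(p-1)}4(J(b)-J(a))(b-a).$$

The first inequality is Taylor's formula. The second follows by treating equal and opposite signs of $a,b$ separately.

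Let $z_t$ minimize $M_t$, and let $\Delta_t=M_t(y^{(t)})-M_t(z_t)$. Summing the inequality over the data gives $\Delta_t\ge\frac{p-1}4|M_t'(y^{(t)})|\,|y^{(t)}-z_t|$. Hence

$$\frac{|y^{(t)}-z_t|}{h_t}\le\frac{4d\Delta_t}{(p-1)\gamma g}.$$

Coordinate $t$ therefore takes $O(1+d\Delta_t/g)$ sums. Since $\sum_t\Delta_t\le M(y)-C_*\le2g$, Step 2 takes $O(d)$ sums. $\square$

### B.5 Proof of Theorem 8

All norms in this proof are Euclidean. We use Theorem 3.7 of Indyk, Price and Woodruff (2011) in the following form. For $\nu\in\mathbb R^M$, a randomized procedure with $O(k\log(1/\delta)\log\log M)$ adaptive linear measurements returns a set $I$ of at most $2k$ indices. With probability at least $1-\delta$, the norm of $\nu$ outside $I$ is at most twice its norm outside its $k$ largest entries.

**Lemma 12.** *Let $d\ge2$ and $0<\delta\le1/4$. Let $\pi_i=\xi_i\varphi(x_i)$ be a probability vector, and let $v$ map $\mathbb R^d$ into its unit ball, with $\varphi$ and $v$ known. Then $O(\delta^{-9}\log d)$ weighted sums estimate $\sum_i\pi_iv(x_i)$ within $2\delta$ with probability at least $1-4\delta$.*

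*Proof.* Round $v$ to a $\delta$-net $v_1,\dots,v_M$ of the unit ball, with $M\le(3/\delta)^d$. This moves the mean by at most $\delta$. Let $P_j$ be the $\pi$-mass rounded to $v_j$. Put $\nu_j=P_j/u_j$, where the $u_j$ are independent and uniform on $(0,1)$. Each linear measurement of $\nu$ is one weighted sum.

For any $\tau>0$, direct integration gives

$$\mathbb E\,\#\{j:\nu_j\ge\tau\}\le1/\tau,\qquad\mathbb E\sum_{\nu_j<\tau}\nu_j^2\le\tau.$$

Take $\tau=\delta^7/5$ and $k=\lceil5\delta^{-8}\rceil$. By Markov's inequality, with probability at least $1-2\delta$, the squared norm of $\nu$ outside its $k$ largest entries is at most $\delta^6/5$. If the recovery also succeeds, $I$ contains every $j$ with $\nu_j\ge\delta^3$. Read $P_j$ for $j\in I$ and form

$$\sum_{\nu_j\ge\delta^3}\max\{P_j,\delta^3\}\,v_j.$$

As a function of the $u_j$, this vector has mean $\sum_jP_jv_j$ and mean squared deviation at most $\delta^3$. It deviates by more than $\delta$ with probability at most $\delta$. $\square$

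*Proof of Theorem 8.* By Theorem 7, we may assume that $d$ exceeds a constant depending on $q$. Put $\chi(R)=\psi_y(R)/R$. By (12), $\chi(\lambda R)\ge\lambda^{q-1}\chi(R)$ for $\lambda\ge1$.

The map $\mathbf J(u)=\|u\|^{q-2}u$ satisfies

$$\|\mathbf J(u+h)-\mathbf J(u)\|\le6\|h\|(\|u\|+\|h\|)^{q-2}.$$

For $\|h\|\le\|u\|/2$ this follows from the mean value inequality. Otherwise it follows from the triangle inequality. The right side increases with $\|h\|$. So whenever $\|z-y\|\le R$,

$$\nabla C(z)=\nabla C(y)+12\chi(R)\sum_i\pi_iv(x_i),\qquad\pi_i=\frac{\xi_iR(r_i+R)^{q-2}}{\chi(R)}, \tag{13}$$

for a known map $v$ into the unit ball. Let $\Gamma=\|\nabla C(y)\|$. Lemma 11, the bound $\Delta\le\Gamma D$, and (13) at $z=x_*$ give

$$\tfrac{q-1}2\chi(D)\le\Gamma\le12\chi(D). \tag{14}$$

Start from $y=y_0$ and $R=C(y_0)^{1/q}$. We maintain $D\le R$ through phases of three steps.

*Step 1.* Compute $\nabla C(y)$ with $d$ sums. Halve $R$ while $\chi(R/2)\ge2\Gamma/(q-1)$. By (14), this preserves $D\le R$. If at any time $R^q\le\varepsilon C(y_0)/48$, return $y$, since then

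$$\Delta\le\Gamma D\le12\psi_y(D)\le12R^q\le\varepsilon C_*.$$

Otherwise the halving ends with $\chi(R/2)<24\chi(D)/(q-1)$. Thus $R=O(D)$, and $\psi_y(R)=O(\Delta)$ by Lemma 11 and (12).

*Step 2.* Let $\delta=d^{-1/20}$ and $T=\lceil\delta^{-1/2}\rceil$. Run $T$ projected gradient steps in the ball of radius $R$ about $y$, with step size $R/(\chi(R)\sqrt T)$. Estimate each gradient by (13) and Lemma 12. This takes $O(T\delta^{-9}\log d)=O(d)$ sums.

With probability at least $1-4T\delta$, all the estimates have error at most $24\delta\chi(R)$ and norm $O(\chi(R))$. The ball contains $x_*$. The usual telescoping of squared distances to $x_*$ shows that the average of the iterates has excess cost

$$O\big(R\chi(R)(T^{-1/2}+\delta)\big)=O(d^{-1/80}\Delta).$$

*Step 3.* Replace $y$ by this average if that lowers the cost, and double $R$. The old ball contains both $x_*$ and the new point, so $D\le R$ still holds.

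A phase never increases $\Delta$, and its estimates fail with probability $O(d^{-1/40})$. For large $d$, it therefore multiplies the expected excess cost by at most $d^{-1/100}$, where the excess is counted as zero after a return in Step 1. Initially $\Delta\le3C_*$. By Markov's inequality,

$$k=\Big\lceil\frac{100\log(9/\varepsilon)}{\log d}\Big\rceil$$

phases give an $\varepsilon$-solution with probability at least $2/3$.

The radius doubles at most $k$ times, so it is halved at most $k+O(\log(1/\varepsilon))$ times. The total number of sums is $O(dk+\log(1/\varepsilon))$. For $\varepsilon\le1/d$, this is $O(d\log(1/\varepsilon)/\log d)$. $\square$
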